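# Distributed PCA for Every Clustering Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Balcan and Kanchanapally showed that one deterministic exchange of messages yields an $O(k/\epsilon^2)$-dimensional subspace preserving the k-means cost of every set of centers. This paper removes the restriction to the squared loss. For any loss, convex or not, that grows at most like the $z$-th power of the distance ($z\ge2$), one deterministic exchange and polynomial time yield dimension $O(\min\{k/\epsilon^z,\ k^{2-2/z}/\epsilon^2\})$. We prove a matching lower bound for every power. With an extra factor $\log N$, where $N$ is the number of points, a single subspace serves all such losses at once, and hence also clustering with any number of outliers. For $z=2$ we show that this factor is necessary.

## 1 Introduction

When high-dimensional data are spread over a network, it is natural to agree on a low-dimensional subspace before clustering them. Building on [9], Liang, Balcan and Kanchanapally [14] (see also [2]) justified this for k-means. Each node announces $O(k/\epsilon^2)$ principal components, and the projected data preserve the cost of every set of $k$ centers. Their proof is tied to the squared loss. It does not cover k-median, higher powers, robust losses or outliers.

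We extend their theorem to all of these and determine the optimal dimension. For $z\ge 2$ let
$$T_z=\min\{k/\epsilon^{z},\ k^{2-2/z}/\epsilon^{2}\},\qquad\text{so that } T_2=k/\epsilon^2 .$$
All our upper bounds come from one deterministic polynomial-time algorithm. Each node speaks once, and announces a number of vectors of the same order as the dimension bound.

| Loss at distance $u$ | Earlier dimension bounds | This paper |
|---|---|---|
| $u^2$ | $O(k/\epsilon^2)$ [9, 14] | $\Theta(k/\epsilon^2)$ |
| $u$ | $O(k/\epsilon^2)$, exponential time [21]; $\tilde O(k^3/\epsilon^6)$ [10] and $\tilde O(T_3)$ [12], randomized | $\Theta(k/\epsilon^2)$ |
| $u^z$, $z>2$ | $O(k/\epsilon^z)$, exponential time [21]; $\tilde O(T_{z+2})$, randomized [12] | $\Theta(T_z)$ |
| any one loss of growth $z$ | | $O(T_z)$ |
| all losses of growth 2 at once | | $\Theta(k\epsilon^{-2}\log N)$ |
| all losses of growth $z$ at once | | $O(T_z\log N)$ |

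The entry $O(k/\epsilon^z)$ follows from Lemma 6 of [21] at accuracy about $\epsilon^z$. The entries from [12] are spans of coresets; see [11, 12] for lower bounds on coreset size. For $z>2$ our bound is smaller than both, even with running time and communication ignored. At $z=4$, for example, it replaces $\min\{k/\epsilon^4,k^{5/3}/\epsilon^2\}$ by $\min\{k/\epsilon^4,k^{3/2}/\epsilon^2\}$. We know of no earlier bounds of comparable order for the last three rows.

For plain k-means we do not lower the dimension of [14], and Theorem 4 shows that this is impossible. Nor do we compete in total communication with randomized interactive protocols such as [8].

## 2 Background and Notations

**Distributed Clustering** The data form a multiset $P\subset\mathbf R^d$ of $N\ge2$ points, split into $P_1,\dots,P_n$ among $n$ nodes. To ANNOUNCE a message is to send it to all nodes. A list of $d$ numbers counts as one vector. We write $d(p,q)$ for Euclidean distance and $\mathbf x=(x_1,\dots,x_k)$ for centers in $\mathbf R^d$, with repetitions allowed. Arithmetic, eigendecompositions and evaluations of the loss are taken to be exact.

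**Definition 1 (loss).** *A loss of growth $z\geq2$ is a nondecreasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and $\phi(\lambda u)\le\lambda^z\phi(u)$ for all $\lambda\ge1$. We put $\mathrm{cost}(P,\mathbf x)=\sum_{p\in P}\phi(d(p,\mathbf x))$.*

Growth 2 already covers k-means, k-median, and the Huber, Cauchy, Tukey and truncated quadratic losses. Every loss satisfies $\phi(a+b)\le2^z(\phi(a)+\phi(b))$. Constants hidden in $O$, $\Omega$, $\Theta$ and $\lesssim$ depend only on $z$.

**PCA** Let $\Pi$ be the orthogonal projection onto a subspace $L$. Following [21], the projected data retain $\Pi p$ and the number $d(p,L)$ for each point. Define
$$\hat d(p,y)^2=d(\Pi p,y)^2+d(p,L)^2,\qquad \widehat{\mathrm{cost}}(\mathbf x)=\sum_p\phi(\hat d(p,\mathbf x)),$$
where $\hat d(p,\mathbf x)=\min_j\hat d(p,x_j)$. For k-means, $\widehat{\mathrm{cost}}(\mathbf x)=\mathrm{cost}(\Pi P,\mathbf x)+c_0$ with a constant $c_0\ge0$, which is the form used in [14]. Our lower bounds apply to a wider class of estimates.

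**Definition 2 (sufficient subspace).** *$L$ is $\epsilon$-sufficient for $P$ and $\phi$ if some function of $(\Pi x_j,d(x_j,L))_{j\le k}$ lies within a factor $1\pm\epsilon$ of $\mathrm{cost}(P,\mathbf x)$ for all $\mathbf x$.*

The span of an $\epsilon$-coreset is $\epsilon$-sufficient, and so is the subspace of [14].

**Nets and Decompositions** We use the density nets of [4]. Both lemmas below are proved in Appendix A.

**Lemma 1.** *Let $\nu$ be a measure on a finite multiset $Q$ with $\nu(Q)\ge1$. Let $R(q)$ be the least radius at which the closed ball around $q$ has mass at least 1. A greedy algorithm finds $A=\mathrm{Net}(Q,\nu)\subseteq Q$ such that $|A|\le\nu(Q)$, $d(q,A)\le2R(q)$ for all $q\in Q$, and*
$$\nu\{q:\ d(q,y)<d(q,A)/4\}<1\qquad\text{for every }y\in\mathbf R^d .$$

**Definition 3 (decomposition).** *A decomposition of $Q$ of depth $\ell$ consists of:*

- *a partition into at most $\ell$ layers $\Lambda$, each carrying a probability distribution $\pi_\Lambda$;*
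- *a partition into at most $4k\ell$ cells $G$, each with a center $b_G$ and the uniform distribution $\pi_G$;*
- *radii $\rho_q\ge d(q,b_q)$, where $b_q$ is the center of the cell of $q$.*

*Put $\Phi_\Lambda=\sum_{q\in\Lambda}\phi(\rho_q)$. The decomposition is valid for $\phi$ if $\phi(\rho_q)=\Phi_\Lambda\pi_\Lambda(q)$ whenever $q\in\Lambda$, and $\sum_\Lambda\Phi_\Lambda\lesssim\mathrm{cost}(Q,\mathbf x)$ for all $\mathbf x$. Its measure is $\nu=\sum_\Lambda\pi_\Lambda+\frac1k\sum_G\pi_G$, so $1\le\nu(Q)\le5\ell$.*

**Lemma 2.** *For $1\le|Q|\le N$, the following can be computed in deterministic polynomial time.*

*(a) (Specific mode.) Given $\phi$, a decomposition of depth $\ell=1$ that is valid for $\phi$.*

*(b) (Universal mode.) A decomposition of depth $\ell=\lfloor\log_2N\rfloor+1$ that is valid for every loss, in which all points of a layer $\Lambda$ have the same radius $\rho_\Lambda$.*

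## 3 Distributed PCA

Algorithm 1 applies PCA to unit directions, measured from a density net. Each node truncates the resulting covariance matrices at two accuracies, a fine one for layers and a coarse one for cells. The global stage reweights these matrices, and treats the local net points in the way the local stage treated the data. We assume $t\ell\le d$, since otherwise one can take $L=\mathbf R^d$.

Several earlier methods reach smaller dimension by preserving only the costs of partitions, rather than of given centers in $\mathbf R^d$ [5, 7, 18]. The deterministic one for general powers [7] takes time exponential in $1/\epsilon$. Recent coresets for subspace approximation [15] concern one power at a time. The coresets of [1, 3] serve families of objectives, but their Euclidean size bounds depend on $d$. Among our ingredients, PCA of normalized vectors is the spherical PCA of [17], and the global weights are sensitivity bounds in the sense of [13].

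**Theorem 1.** *Let $t\ge k$. In Algorithm 1 each node announces $O(t\ell)$ vectors, and $\dim L\le22t\ell$. Let $\phi$ be the given loss in the specific mode, or any loss in the universal mode. If $\phi$ has growth $z$ and*
$$\gamma=\min\{(k/t)^{2/z},\ k^{2-2/z}/t\},$$
*then every $\mathbf x$ satisfies*
$$\sum_{p\in P}\big|\phi(\hat d(p,\mathbf x))-\phi(d(p,\mathbf x))\big|\lesssim\sqrt\gamma\,\mathrm{cost}(P,\mathbf x)
\quad\text{and}\quad
\mathrm{cost}(P,\Pi\mathbf x)\le(1+O(\gamma))\,\mathrm{cost}(P,\mathbf x).$$

The first bound adds the errors of individual points without cancellation. The second says that moving centers into $L$ has only a second-order effect.

---

**Algorithm 1** Distributed PCA for general losses

**Input:** local data sets $P_i$, integers $t\ge k$, and a mode from Lemma 2. Ties are broken by a fixed rule, and $0/0=0$.

▷ *Local PCA*, on each node $i$ that holds data:

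1. Decompose $P_i$, obtaining the measure $\nu_i$. Let $A_i$ consist of the cell centers and $\mathrm{Net}(P_i,t\nu_i)$.
2. For $p\in P_i$, let $a(p)$ be its nearest point in $A_i$. Put $r_p=d(p,a(p))$ and $v_p=(p-a(p))/r_p$.
3. For each layer or cell $J$, form $M_J=\sum_p\pi_J(p)v_pv_p^T$. Put $\theta_J=1/t$ for a layer and $\theta_J=k/t$ for a cell. Obtain $\tilde M_J$ by setting to zero the eigenvalues of $M_J$ that are at most $\theta_J$.
4. ANNOUNCE $A_i$. For each $J$, ANNOUNCE its size, the nonzero eigenpairs of $\tilde M_J$, and the distribution of $a(p)$ under $\pi_J$. Include $b_G$ for each cell, and $\Phi_\Lambda$ (specific mode) or $\rho_\Lambda$ (universal mode) for each layer.

▷ *Global PCA*, on each node, with $J$ ranging over the local layers and cells of all nodes:

5. Decompose the multiset $(b_p)_{p\in P}$, obtaining a measure $\nu'$ on $P$ and a set $B'$ of cell centers. Put $c_G=\nu'(G)$ for each local cell.
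6. For each local layer put $c_\Lambda=\Phi_\Lambda/\sum_{\Lambda'}\Phi_{\Lambda'}$ in the specific mode, and $c_\Lambda=|\Lambda|/|\{p\in P:\rho_p\ge\rho_\Lambda\}|$ in the universal mode. Let $\mu=\sum_Jc_J\pi_J$.
7. Let $A'=B'\cup\mathrm{Net}((a(p))_{p\in P},t\mu)$, and let $a'(p)$ be the point of $A'$ nearest to $a(p)$. Put $r'_p=d(a(p),a'(p))$ and $v'_p=(a(p)-a'(p))/r'_p$.
8. Form $S=\sum_Jc_J\tilde M_J+\sum_p\mu(p)v'_p(v'_p)^T$.

**Output:** the span $L$ of $A'$ and the eigenvectors of $S$ with eigenvalue above $1/t$.

---

Steps 7 and 8 use only the $\mu$-mass attached to each local net point, which the announcements determine.

**Proof Sketch of Theorem 1** Projection distorts $d(p,y)$ only through the component of $p$ in the direction $u$ in which $y$ leaves $L$. By Lemma 1, few points are much closer to $y$ than to the net. For the other points, the relative distortion is controlled by $\langle v_p,u\rangle$ and $\langle v'_p,u\rangle$, which PCA makes small in mean square. This part of the argument involves no loss.

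The layers then give mean square $O(k/t)$ when points are weighted by their cost in the decomposition. The cells give $O(k^2/t)$ when points are weighted by their cost under $\mathbf x$. Hölder's inequality interpolates between these and produces $\gamma$. Appendix B has the details.

## 4 Distributed Clustering

We now choose $t$ so that the projected data can stand in for the original data.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $t=\lceil C_zT_z\rceil$, for a sufficiently large constant $C_z$.*

- *In the specific mode, each node announces $O(T_z)$ vectors, $\dim L=O(T_z)$, and (i) and (ii) hold for the given loss of growth $z$.*
- *In the universal mode, both bounds become $O(T_z\log N)$, and (i) and (ii) hold for all losses of growth $z$ simultaneously.*

*(i) For every $\mathbf x$, $\ (1-\epsilon)\,\mathrm{cost}(P,\mathbf x)\le\widehat{\mathrm{cost}}(\mathbf x)\le(1+\epsilon)\,\mathrm{cost}(P,\mathbf x)$.*

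*(ii) Any $\alpha$-approximate minimizer of $\widehat{\mathrm{cost}}$ among center sets in $L$ is a $(1+\epsilon^2)\alpha$-approximate solution for $P$.*

*Proof.* For $C_z\ge1$ we have $t\ge k$ and $\gamma\le C_z^{-2/z}\epsilon^2$. The first bound of Theorem 1 gives (i). For centers in $L$, the Pythagorean theorem gives $\widehat{\mathrm{cost}}=\mathrm{cost}$. So the second bound gives (ii). □

Taking $\phi(u)=u^2$ recovers the guarantee of Theorem 2 in [14], up to the constant in the dimension. If only a good solution is wanted, apply (ii) with $\sqrt\epsilon$. Dimension $O(k/\epsilon)$ then suffices for each loss of growth 2, the order obtained for k-means in [5].

The universal mode also handles outliers. For real $m\ge0$, let $\mathrm{cost}_m(P,\mathbf x)$ be the minimum of $\sum_p\omega_p\phi(d(p,\mathbf x))$ over $\omega\in[0,1]^P$ with $\sum_p(1-\omega_p)\le m$. For integer $m$, this discards the $m$ most expensive points. Define $\widehat{\mathrm{cost}}_m$ in the same way from $\hat d$.

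**Theorem 3.** *In the universal mode of Theorem 2, for every loss of growth $z$, every $m\ge0$ and every $\mathbf x$,*
$$(1-\epsilon)\,\mathrm{cost}_{m/(1-\epsilon)}(P,\mathbf x)\le\widehat{\mathrm{cost}}_m(\mathbf x)\le(1+\epsilon)\,\mathrm{cost}_{m/(1+\epsilon)}(P,\mathbf x).$$

*Proof.* By linear programming duality,
$$\mathrm{cost}_m(P,\mathbf x)=\max_{\tau\ge0}\Big[\sum_p\min\{\phi(d(p,\mathbf x)),\tau\}-m\tau\Big],$$
and likewise for $\widehat{\mathrm{cost}}_m$. Each $\min\{\phi,\tau\}$ has growth $z$. Apply (i) to the sum and factor out $1\pm\epsilon$. □

Ordinary PCA has no such guarantee, even for 2-means. Take many copies of $\pm e_0$ together with $\pm Re_1,\dots,\pm Re_t$ for a huge $R$. The top $t$ components miss $e_0$. The centers $\pm e_0$ cost nothing once $2t$ points are discarded, but after projection every copy of $\pm e_0$ pays 2.

## 5 Lower Bounds

The following bounds hold however the subspace is computed.

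**Theorem 4.** *Let $k\ge3$ and $\epsilon\le1/90$.*

*(a) Let $s\ge1$ and $z=\max\{2,s\}$. There is a data set in dimension $O(T_z)$ for which every $\epsilon$-sufficient subspace for the loss $u^s$ has dimension $\Omega(T_z)$.*

*(b) Let $z\ge2$ and let $\ell\ge1$ be an integer. There is a data set of at most $T_zW^\ell$ points in dimension $O(\ell T_z)$ for which every subspace that is $\epsilon$-sufficient for all losses of growth $z$ has dimension $\Omega(\ell T_z)$. Here $W=5$ if $z=2$, and $W=O(k)$ otherwise.*

Thus the dimension in the specific mode is optimal for every power $s\ge1$. In the universal mode it is optimal for $z=2$ and $N\ge(5k/\epsilon^2)^2$. For $z>2$ and large $N$, a gap of $O(\log k)$ remains in the universal mode.

The proof, in Appendix C, adapts the orthonormal instance of [6] and the distant clusters of [12]. Part (b) repeats the instance at geometric scales, a device also used for the Tukey loss in [20].

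## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Scan $Q$ in increasing order of $R(q)$. Keep $q$ if its ball of radius $R(q)$ shares no point of $Q$ with the ball of a point already kept. The kept balls are disjoint in $Q$ and each has mass at least 1, so $|A|\le\nu(Q)$. A rejected ball meets a kept ball of no larger radius, so $d(q,A)\le2R(q)$.

Suppose $Z=\{q:d(q,y)<d(q,A)/4\}$ is nonempty, and let $q\in Z$ be farthest from $y$. All of $Z$ lies within distance $2d(q,y)<R(q)$ of $q$. Hence $\nu(Z)<1$. □

*Proof of Lemma 2(a).* This is the filtering argument of [16]. Minimize $\sum_{p,q\in Q}\xi_{pq}\phi(d(p,q))$ subject to
$$\sum_q\xi_{pq}=1,\qquad 0\le\xi_{pq}\le w_q,\qquad \sum_qw_q=k.$$
Moving each center to its nearest data point at most doubles all distances to it. So the optimum is at most $2^z\mathrm{cost}(Q,\mathbf x)$ for every $\mathbf x$.

Let $B=\mathrm{Net}(Q,2w)$, so $|B|\le2k$. The points at distance less than $R(p)$ from $p$ have $w$-mass below $1/2$. Therefore
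$$\sum_q\xi_{pq}\phi(d(p,q))\ge\tfrac12\phi(R(p))\ge2^{-z-1}\phi(d(p,B)).$$
Form cells by nearest point of $B$ and put $\rho_p=d(p,B)$. Use one layer, with $\pi_\Lambda(p)$ proportional to $\phi(\rho_p)$, or uniform if all these values vanish. □

*Proof of Lemma 2(b).* We use a deterministic form of the successive sampling of [19]. Let $Q'$ be the points not yet placed in a layer, and let $m=|Q'|$. Let $B$ be the net of $Q'$ for the uniform measure of total mass $4k$. The next layer $\Lambda$ consists of the $\lceil m/2\rceil$ points of $Q'$ closest to $B$. Its radius $\rho_\Lambda$ is their largest distance to $B$, and $\pi_\Lambda$ is uniform. Split it into at most $4k$ cells by nearest point of $B$. The process ends after at most $\lfloor\log_2N\rfloor+1$ layers.

Fix $\phi$ and $\mathbf x$. At least $m/2$ points of $Q'$ have $d(q,B)\ge\rho_\Lambda$. By Lemma 1 applied to each center, fewer than $m/4$ have $d(q,\mathbf x)<d(q,B)/4$. So at least $m/4$ points satisfy $4^z\phi(d(q,\mathbf x))\ge\phi(\rho_\Lambda)$.

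For $\lambda>0$, apply this to the first layer with $\phi(\rho_\Lambda)\ge\lambda$, if there is one. That layer and all later ones lie in its set $Q'$, so
$$|\{q:\phi(\rho_q)\ge\lambda\}|\le4\,|\{q:4^z\phi(d(q,\mathbf x))\ge\lambda\}|.$$
Integrating over $\lambda$ gives $\sum_q\phi(\rho_q)\le4^{z+1}\mathrm{cost}(Q,\mathbf x)$. □

## B Proof of Theorem 1

We first count vectors. Since $\operatorname{tr}M_J\le1$, the rank of $\tilde M_J$ is at most $1/\theta_J$. These ranks sum to at most $5t\ell$ on each node. Also $|A_i|\le4k\ell+5t\ell\le9d$, so each of the $O(k\ell)$ announced distributions takes $O(1)$ vectors. A node therefore announces $O(t\ell)$ vectors.

Next, $\sum_Gc_G\le5\ell$ and $\sum_\Lambda c_\Lambda\le\ell$. In the universal mode the latter holds because the sum is at most $1+\frac12+\dots+\frac1N$. Thus $\mu(P)\le6\ell$, $|A'|\le10t\ell$ and $\operatorname{tr}S\le12\ell$. This gives $\dim L\le22t\ell$.

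For $y\in\mathbf R^d$, let $u$ be the unit vector along $y-\Pi y$, with $u=0$ if $y\in L$. Define
$$\alpha_p(y)=\begin{cases}1&\text{if }d(p,y)<r_p/4,\\|\langle v_p,u\rangle|&\text{otherwise,}\end{cases}\qquad
\beta_p(y)=\begin{cases}1&\text{if }d(a(p),y)<r'_p/4,\\|\langle v'_p,u\rangle|&\text{otherwise.}\end{cases}$$

**Lemma 3.** *For every $y$ and every local layer or cell $J$,*
$$\sum_p\pi_J(p)\alpha_p(y)^2\le2\theta_J+u^T\tilde M_Ju .$$
*Moreover, $\sum_Jc_J\,u^T\tilde M_Ju\le1/t$ and $\sum_p\mu(p)\beta_p(y)^2\le2/t$.*

*Proof.* Let $J$ belong to node $i$. As $A_i$ contains $\mathrm{Net}(P_i,t\nu_i)$, the points with $d(p,y)<r_p/4$ have $\nu_i$-mass below $1/t$. Hence they have $\pi_J$-mass below $\theta_J$. The other points contribute at most $u^TM_Ju\le\theta_J+u^T\tilde M_Ju$.

Since $u\perp L$, we have $u^TSu\le1/t$. This bounds the quadratic forms of both positive semidefinite sums in step 8. Finally, the points with $d(a(p),y)<r'_p/4$ have $\mu$-mass below $1/t$ by Lemma 1. □

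The next lemma turns these quantities into errors in the loss. Put $g=\phi^{1/z}$. Then $g$ is nondecreasing and $g(r)/r$ is nonincreasing.

**Lemma 4.** *Let $e=4\alpha_p(y)g(r_p)+20\beta_p(y)g(r'_p)$. Then*
$$|g(\hat d(p,y))-g(d(p,y))|\le2e\qquad\text{and}\qquad g(d(p,\Pi y))^2\le g(d(p,y))^2+e^2 .$$

*Proof.* Drop $p$ and $y$ from the notation. Write $\delta=d(p,y)$, $\delta'=d(p,\Pi y)$, $\sigma=d(y,L)$ and $h=|\langle p,u\rangle|$. Expanding the squares gives
$$\hat d^2=\delta'^2+\sigma^2,\qquad \delta^2=\hat d^2-2\sigma\langle p,u\rangle .$$
Since $\hat d\ge\sigma$ and $\delta'\ge d(p,L)\ge h$, we obtain
$$|\hat d-\delta|\le2h,\qquad\delta'^2\le\delta^2+2\sigma h-\sigma^2\le\delta^2+h^2,\qquad\hat d\ge\delta'\ge h.\tag{1}$$
If $h=0$ the lemma follows at once. Otherwise let $D=\max\{\delta,h\}$. We claim that
$$h\le4\alpha\min\{r,D\}+20\beta\min\{r',D\}.\tag{2}$$

- If $r>4D$, then $\alpha=1$, and (2) follows from $h\le D$.
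- If $r\le4D$ and $r'>20D$, then $d(a(p),y)\le5D<r'/4$. So $\beta=1$, and again $h\le D$ suffices.
- Otherwise $r\le4\min\{r,D\}$ and $r'\le20\min\{r',D\}$. Since $p=a'(p)+rv+r'v'$ with $a'(p)\in L$, we have $h\le\alpha r+\beta r'$, which gives (2).

For every $r\ge0$ we have $\min\{r,D\}\,g(D)/D\le g(r)$. So (2) implies $h\,g(D)/D\le e$.

Let $X=\max\{\hat d,\delta\}$. By (1), $X\ge D$ and
$$|g(\hat d)-g(\delta)|\le\frac{g(X)}X|\hat d-\delta|\le2h\frac{g(D)}D\le2e .$$
For the second claim we may assume $\delta'>\delta$. Then $\delta'\ge D$, and
$$g(\delta')^2-g(\delta)^2\le\frac{g(\delta')^2}{\delta'^2}(\delta'^2-\delta^2)\le\frac{g(D)^2}{D^2}h^2\le e^2 .\qquad\square$$

From now on fix $\mathbf x$. Put $K=\mathrm{cost}(P,\mathbf x)$, $\delta_p=d(p,\mathbf x)$, and $\Psi_G=|G|\,\phi(d(b_G,\mathbf x))$ for each local cell. We show that the global weights dominate the relevant costs.

**Lemma 5.** *The following hold for all local layers, local cells and points.*

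*(a) $\sum_\Lambda\Phi_\Lambda\lesssim K$ and $\Phi_\Lambda\lesssim c_\Lambda K$.*

*(b) $\sum_G\Psi_G\lesssim K$ and $\Psi_G\lesssim kc_GK$.*

*(c) $\phi(r'_p)\lesssim\mu(p)K$ and $\phi(\delta_p)\lesssim k\mu(p)K$.*

*Proof.* Summing the validity condition over nodes gives $\sum_\Lambda\Phi_\Lambda\lesssim K$. In both modes $\Phi_\Lambda\le c_\Lambda\sum_{\Lambda'}\Phi_{\Lambda'}$; in the universal mode this uses the monotonicity of $\phi$. This proves (a). It also gives $\phi(\rho_p)=\Phi_\Lambda\pi_\Lambda(p)\lesssim\mu(p)K$.

Since $d(b_p,\mathbf x)\le\rho_p+\delta_p$, we have $\sum_G\Psi_G\lesssim K$. This sum is the cost of the multiset decomposed in step 5. Let $\rho'_p$ and $b'_p$ be the radius and center that step 5 assigns to the index $p$. Validity gives
$$\phi(\rho'_p)\lesssim\nu'(p)K\qquad\text{and}\qquad\sum_p\phi(d(b'_p,\mathbf x))\lesssim K .$$
The last summand is constant on the step-5 cell of $p$, which has at least $1/(k\nu'(p))$ elements. So $\phi(d(b'_p,\mathbf x))\lesssim k\nu'(p)K$. As $d(b_p,b'_p)\le\rho'_p$, it follows that
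$$\phi(d(b_p,B'))\lesssim\nu'(p)K,\qquad\phi(d(b_p,\mathbf x))\lesssim k\nu'(p)K .$$
The left sides are constant on each local cell $G$. Averaging over $G$ replaces $\nu'(p)$ by $c_G/|G|$, which proves (b). Part (c) follows because $c_G/|G|\le\mu(p)$, $r_p\le\rho_p$, and
$$r'_p\le2\rho_p+d(b_p,B'),\qquad\delta_p\le\rho_p+d(b_p,\mathbf x).\qquad\square$$

*Proof of Theorem 1.* Let $\alpha_p=\max_j\alpha_p(x_j)$ and $\beta_p=\max_j\beta_p(x_j)$. Both lie in $[0,1]$, and the square of each is at most the sum of the corresponding squares over $j$. Let $u_j$ be the direction associated with $x_j$. Lemmas 3 and 5 give
$$\sum_p\alpha_p^2\phi(\rho_p)\le\sum_{j}\sum_\Lambda\Phi_\Lambda\Big(\frac2t+u_j^T\tilde M_\Lambda u_j\Big)\lesssim\frac ktK,$$
$$\sum_p\alpha_p^2\phi(d(b_p,\mathbf x))\le\sum_j\sum_G\Psi_G\Big(\frac{2k}t+u_j^T\tilde M_Gu_j\Big)\lesssim\frac{k^2}tK .$$
Lemma 3 also gives $\sum_p\mu(p)\beta_p^2\le2k/t$. Combining these with Lemma 5(c) and the trivial bound $\alpha_p,\beta_p\le1$, we get
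$$\sum_p\big[\alpha_p^2\phi(r_p)+\beta_p^2\phi(r'_p)\big]\lesssim\frac ktK,\qquad
\sum_p(\alpha_p^2+\beta_p^2)\phi(\delta_p)\lesssim\min\Big\{1,\frac{k^2}t\Big\}K.\tag{3}$$
Observe that $\gamma=(k/t)^{2/z}\min\{1,k^2/t\}^{1-2/z}$ and $k/t\le\gamma\le1$. By Hölder's inequality and (3),
$$\sum_p\alpha_p^2g(r_p)^2g(\delta_p)^{z-2}\le\Big(\sum_p\alpha_p^2\phi(r_p)\Big)^{2/z}\Big(\sum_p\alpha_p^2\phi(\delta_p)\Big)^{1-2/z}\lesssim\gamma K .$$
The same holds with $\beta_p$ and $r'_p$. For $z=2$, factors with exponent zero are read as 1.

Put $e_p=4\alpha_pg(r_p)+20\beta_pg(r'_p)$ and $H_p=g(\delta_p)+2e_p$. Since $\alpha_p^z\le\alpha_p^2$ and $\beta_p^z\le\beta_p^2$, (3) gives $\sum_pe_p^z\lesssim\gamma K$. Therefore
$$\sum_pe_p^2H_p^{z-2}\lesssim\gamma K,\qquad\sum_pH_p^z\lesssim K.\tag{4}$$

Lemma 4 holds for each of the $k$ centers with the common bound $e_p$. Taking minima over the centers gives
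$$|g(\hat d(p,\mathbf x))-g(\delta_p)|\le2e_p,\qquad g(d(p,\Pi\mathbf x))^2\le g(\delta_p)^2+e_p^2 .$$
By the mean value theorem,
$$|\phi(\hat d(p,\mathbf x))-\phi(\delta_p)|\le2z\,e_pH_p^{z-1},\qquad\phi(d(p,\Pi\mathbf x))-\phi(\delta_p)\le\tfrac z2\,e_p^2H_p^{z-2}.$$
Sum over $p$. The first sum is $\lesssim\sqrt\gamma K$ by Cauchy–Schwarz and (4). The second is $\lesssim\gamma K$ by (4). □

## C Proof of Theorem 4

We prove both parts together, taking $\ell=1$ for (a) and $s=z$ for (b). Let $\kappa=\lfloor k/3\rfloor$. Put $q=1$ if $z=2$, and $q=\min\{\kappa,\lfloor(90\epsilon)^{-z}\rfloor\}$ otherwise. Set
$$D=q^{1/z},\quad\Delta=\sqrt{D^2+1},\quad m=\lfloor(30\epsilon D)^{-2}\rfloor,\quad N_0=\kappa qm,\quad W=\lceil2\Delta^s\rceil+1 .$$
Then $m\ge9$, $\Delta^s\ge q$, and $\Omega(T_z)\le N_0\le T_z$.

**The data.** The basic instance has $\kappa$ clusters. Each has a vector $f$ and consists of $qm$ points $Df+e$, split into $q$ blocks of size $m$. All the vectors $f$ and $e$ are distinct standard basis vectors, so every point has norm $\Delta$.

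Place $\ell$ copies on disjoint coordinates of $\mathbf R^d$, with $d=2\ell N_0$. For $i=0,\dots,\ell-1$, scale copy $i$ by $W^{-2i/s}$ and give its points multiplicity $W^i$. There are at most $T_zW^\ell$ points.

**Two center sets that $L$ cannot distinguish.** Suppose $\dim L\le\ell N_0/8$. Add all the vectors $f$ to obtain a subspace $L'$ of dimension at most $\ell N_0/4$. Let $e^\perp$ be the component of $e$ orthogonal to $L'$. The vectors $e$ are orthonormal, so some copy $j$ has $\sum_e\|e^\perp\|^2\ge3N_0/4$.

Rescale lengths and multiplicities so that this copy has scale and multiplicity 1. Use the loss $\phi(u)=\min\{u,\Delta\}^s$, which has growth $z$.

Let $\kappa'=\lfloor\kappa/q\rfloor\ge\kappa/(2q)$. By averaging, some $\kappa'$ clusters of copy $j$ have $\sum_e\|e^\perp\|^2\ge\frac34\kappa'qm$. Call these clusters remote.

For a block $Z$ of a remote cluster, put $V_Z=\sum_{e\in Z}\|e^\perp\|^2\le m$. Averaging over signs gives a signed sum of these $e^\perp$ with squared norm at least $V_Z$. Hence there is a unit vector $u_Z\perp L'$ with
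$$\sum_{e\in Z}|\langle e,u_Z\rangle|\ge\sqrt{V_Z}\ge V_Z/\sqrt m.\tag{5}$$

Let $\mathbf x$ consist of the origin, the point $Df$ for each non-remote cluster of copy $j$, and the two points $Df\pm Du_Z$ for each block $Z$ of each remote cluster. This uses $1+\kappa-\kappa'+2q\kappa'\le k$ centers. Pad with copies of the origin.

The data and $L'$ together span fewer than $d$ dimensions, so some unit vector $u^*$ is orthogonal to both. Obtain $\mathbf x'$ from $\mathbf x$ by replacing every $u_Z$ with $u^*$. Corresponding centers have the same projection onto $L$ and the same norm, hence the same distance to $L$. If $L$ were $\epsilon$-sufficient, we would have
$$\mathrm{cost}(P,\mathbf x)\ge\frac{1-\epsilon}{1+\epsilon}\,\mathrm{cost}(P,\mathbf x')\ge(1-2\epsilon)\,\mathrm{cost}(P,\mathbf x').\tag{6}$$

**Their costs differ.** Under $\mathbf x'$, every remote point is at distance exactly $\Delta$. The other points of copy $j$ are at distance 1. A copy $i\ne j$ costs at most $N_0\Delta^sW^{-|i-j|}$: use the center at the origin if $i>j$, and the truncation if $i<j$. These copies together cost at most $2N_0\Delta^s/(W-1)\le N_0$. Since $N_0\le2\kappa'qm\Delta^s$,
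$$\mathrm{cost}(P,\mathbf x')\le2N_0+\kappa'qm\Delta^s\le5\kappa'qm\Delta^s .$$

No data point is farther from $\mathbf x$ than from $\mathbf x'$, because
$$\min_\pm\|p-Df\mp Du_Z\|^2\le\|p-Df\|^2+D^2=\|p-Df\mp Du^*\|^2 .$$
A remote point $p=Df+e$ in block $Z$ has $d(p,\mathbf x)^2\le\Delta^2(1-\xi)$, where
$$\xi=2D|\langle e,u_Z\rangle|/\Delta^2\ge|\langle e,u_Z\rangle|/D.$$
Since $s\ge1$ and $\xi\le1$, its loss falls by at least $\Delta^s\xi/2$. By (5), the total decrease is at least $3\kappa'q\sqrt m\,\Delta^s/(8D)$. As a fraction of $\mathrm{cost}(P,\mathbf x')$, this is at least
$$\frac{3}{40D\sqrt m}\ge\frac94\epsilon,$$
which contradicts (6). Hence $\dim L>\ell N_0/8=\Omega(\ell T_z)$.

When $\ell=1$, the center at the origin keeps every point within distance $\Delta$ of both $\mathbf x$ and $\mathbf x'$. The truncation then has no effect, so the argument applies to the loss $u^s$ and proves (a). □
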